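\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\tO}{\tilde O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Efficient tests about the Student $t$ tail weight in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct optimal tests for the tail weight of a $k$-variate Student $t$ distribution with unknown location and scatter, when $k$ depends arbitrarily on the sample size $n$. This removes the fixed-dimension assumption from the optimality theorem of Ley and Neven. For every sequence $k\le n-2$, the affine invariant experiment is locally asymptotically normal, and an explicit test is asymptotically maximin among invariant tests. It is maximin among all tests if and only if $n-k\to\infty$. When $n-k$ is bounded, its power is determined by a generalized Laplace model in dimension $n-k-1$. We also show that the classical score test remains valid and efficient when $n-k\gg\sqrt n$, and that this order is in general sharp. An efficient estimator for high dimensions is obtained as a by-product.
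\end{abstract}

\section{Introduction}

The Student $t$ model in dimension $k$ consists of the densities
$$
f_{\mu,\Sigma,\nu}(x)\propto|\Sigma|^{-1/2}\left(1+(x-\mu)'\Sigma^{-1}(x-\mu)/\nu\right)^{-(\nu+k)/2},\qquad x\in\mathbb R^k,
$$
indexed by a location $\mu$, a positive definite scatter matrix $\Sigma$ and a tail weight $\nu>0$. Given a sample of size $n$, we wish to test $\mathcal H_0:\nu=\nu_0$, with $\mu$ and $\Sigma$ unspecified. Ley and Neven (2015) solved this problem for fixed $k$. They proved that the efficient score for $\nu$, evaluated at root-$n$ consistent estimators of the nuisance parameters, gives a locally and asymptotically maximin test.

The model is often applied to asset returns, where $k$ may be comparable to $n$. There are then of the order of $n^2$ nuisance parameters, and the fixed-dimension argument is no longer available. In other models, likelihood-based tests already fail when the number of parameters is proportional to $n$ (Sur \emph{et al.}, 2019).

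Several later papers deal with the tail weight. Ollila \emph{et al.} (2023) estimate $\nu>2$ from Tyler's weights and assess their estimator by simulations in high dimension. Ayadi \emph{et al.} (2026) prove strong consistency of related estimators in fixed dimension. Ng \emph{et al.} (2026) study numerically the effect of many regressors on the estimation of $\nu$ in univariate $t$ regression. When $k/n$ has a limit in $(0,1)$, first-order approximations to the weights of M-estimators of scatter are given by Couillet \emph{et al.} (2015), Zhang \emph{et al.} (2016) and Romanov \emph{et al.} (2023). A test for $\nu$ requires more, since a sum of $n$ nonlinear functions of the weights has to be evaluated up to $\oP(\sqrt n)$. We know of no earlier optimality theory for testing $\nu=\nu_0$ in growing dimension.

The present paper provides such a theory for every $\nu_0>0$ and every sequence $k=k_n$, with no assumption on $\Sigma$. Put
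$$m:=n-k-1.$$
For $m\ge n^{2/5}$, the statistic of Ley and Neven remains efficient if the nuisance parameters are fitted with $1+\nu_0/2$ degrees of freedom and then rescaled. Fitting them with $\nu_0$ degrees of freedom, as the score test does, in general produces a bias of order $\sqrt n/m$. For $1\le m<n^{2/5}$, we use a different statistic, which comes from a duality between Student samples in dimension $k$ and generalized Laplace samples in dimension $m$. Matching upper bounds on the power are proved in all cases.

\subsection{Optimal tests via invariance and the Le Cam methodology}

A sequence of tests $\phi^{(n)}$ has \emph{asymptotic level} $\alpha\in(0,1)$ if $\limsup_n\sup_{\mu,\Sigma}\E_{(\mu,\Sigma,\nu_0)}\phi^{(n)}\le\alpha$. For $0<\tau_1<\tau_2$, its \emph{guaranteed power} is
$$
\underline\pi(\phi^{(n)}):=\inf\left\{\E_{(\mu,\Sigma,\nu)}\phi^{(n)}:\ \mu,\Sigma\text{ arbitrary},\ \tau_1\le\sqrt n\,|\nu-\nu_0|\le\tau_2\right\}.
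$$
Within a class of sequences of asymptotic level $\alpha$, we call $\phi_*^{(n)}$ \emph{locally and asymptotically maximin} if $\liminf_n\{\underline\pi(\phi_*^{(n)})-\underline\pi(\phi^{(n)})\}\ge0$ for every competitor $\phi^{(n)}$ and all $\tau_1,\tau_2$.

The problem is invariant under invertible affine maps of $\mathbb R^k$, and so are the classical likelihood-based tests. Reduction by invariance leaves $\nu$ as the only parameter, so that local asymptotic normality (LAN) makes sense however fast $k$ grows. Cutting \emph{et al.} (2017) used this approach for directional data. We shall also determine when the reduction costs power.

\subsection{Outline of the paper}

Section 2 contains the duality and the LAN property. Section 3 treats the estimation of the nuisance parameters, constructs the central sequence and states the main result, Theorem~\ref{main}. Section 4 turns to point estimation. The longer proofs are in the Appendix.

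\section{Local asymptotic normality in arbitrary dimension}

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\one$ for the vector of ones and $\col A$ for the column space of $A$. The observations are represented as
$$X_i=\mu+W_i^{-1/2}\Sigma^{1/2}Z_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are standard normal, the $W_i$ are Gamma with shape and rate $a:=\nu/2$, and all are independent. The matrices $X$ and $Z$ have rows $X_i'$ and $Z_i'$. With $\psi$ the digamma function, let $\vartheta(x):=\log(x/2)-\psi(x/2)$. Three scores will be needed.

\emph{The latent score.} If a mixing variable $W$ were observed, its score for $\nu$ would be
$$\ell(W):=\tfrac12\{\log W-W+1+\vartheta(\nu)\}.$$
It is orthogonal to the scale score, which is a multiple of $W-1$. Its variance is
$$\cI_\infty:=\frac14\psi'\Big(\frac\nu2\Big)-\frac1{2\nu}.$$

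\emph{The Student score.} Put $d_i^2(\mu,\Sigma):=(X_i-\mu)'\Sigma^{-1}(X_i-\mu)$ and
$$\omega_i(\mu,\Sigma):=\frac{\nu+k}{\nu+d_i^2(\mu,\Sigma)}.$$
At the true parameters, $\omega_i=\E[W_i|X_i]$, and $\nu\omega_i/(\nu+k)$ is Beta$(\nu/2,k/2)$. The efficient central sequence of Ley and Neven can be written $\Delta^{(n)*}(\mu,\Sigma):=n^{-1/2}\sum_ih_k(\omega_i(\mu,\Sigma))$, where
$$
h_k(\omega):=\tfrac12\{\log\omega+\vartheta(\nu)-\vartheta(\nu+k)\}-c_k(\omega-1),\qquad c_k:=\frac12+\frac1{\nu+k}.
$$
Gamma and Beta moments show that $h_k(\omega_i)=\E[\ell(W_i)-(W_i-1)/(\nu+k)\,|\,X_i]$, that this variable is orthogonal to $W_i-1$, and that its variance is
$$
\cI_k:=\frac14\Big\{\psi'\Big(\frac\nu2\Big)-\psi'\Big(\frac{\nu+k}2\Big)\Big\}-\frac{k(\nu+k+2)}{2\nu(\nu+k)^2}.
$$

\emph{The Laplace score.} If $G$ is standard normal in $\mathbb R^m$ and independent of $W$, then $W^{1/2}G$ has a generalized Laplace, or variance-gamma, distribution. Let $R:=\log(W\|G\|^2)$ and define
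$$
g_m(x):=\E[\ell(W)-\beta_m(W-1)\,|\,R=x],\qquad \cJ_m:=\E\,g_m(R)^2,
$$
where $\beta_m$ makes $g_m(R)$ orthogonal to $W-1$. This determines $\beta_m$, because ${\rm Cov}(W,R)\neq0$. In terms of the Bessel function $K_p$, with $p=(\nu-m)/2$,
$$\E[W^t|R=x]=(e^x/\nu)^{t/2}\,K_{p+t}(\sqrt{\nu e^x})\big/K_p(\sqrt{\nu e^x}),$$
and $\E[\log W|R=x]$ is the derivative at $t=0$. Thus $\beta_m$ and $\cJ_m$ are given by one-dimensional integrals.

\begin{lemma}\label{info}
For all $k,m\ge1$, we have $0<\cI_k<\cI_\infty$, $0<\cJ_m<\cI_\infty$ and
\begin{equation}\label{pyth}
\E\{h_k(\omega_1)-\ell(W_1)\}^2=\cI_\infty-\cI_k,\qquad \E\{g_m(R)-\ell(W)\}^2=\cI_\infty-\cJ_m.
\end{equation}
Moreover, $\cI_k\to\cI_\infty$ as $k\to\infty$, while $\cJ_m\to\cI_\infty$ and $\beta_m\to0$ as $m\to\infty$.
\end{lemma}

\subsection{Local asymptotic normality of the invariant experiment}

A maximal invariant under the affine group is the space of affine dependencies of the sample,
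$$\cN:=\{b\in\mathbb R^n:\ b'\one=0,\ b'X=0\}.$$
If $k\ge n-1$, then $\cN=\{0\}$ almost surely and invariant tests are trivial (see Hoff, 2016). Otherwise $\cN$ has dimension $m$. The rows of a basis matrix of $\cN$ form a \emph{Gale transform} of the sample. The Gale transform of a Gaussian sample is known to be a centered Gaussian sample (Frick \emph{et al.}, 2025; see also Kabluchko, 2026). For Student samples, the mixing variables are inverted.

\begin{lemma}\label{gale}
Let $m\ge1$ and $Y_i^0:=W_i^{1/2}G_i$, where the $G_i$ are i.i.d.\ standard normal in $\mathbb R^m$ and independent of $\mathbf W:=(W_1,\dots,W_n)$. Let $Y$ be the $n\times m$ matrix whose rows are the vectors
$$Y_i:=Y_i^0-\frac{W_i}{\sum_jW_j}\sum_jY_j^0.$$
Then $(\mathbf W,\cN)$ and $(\mathbf W,\col Y)$ have the same law.
\end{lemma}

\begin{proof}
Condition on $\mathbf W$, and let $s$ be the unit vector with $s_i:=(W_i/\sum_jW_j)^{1/2}$. The space $\diag(\mathbf W)^{-1/2}\cN$ consists of the vectors orthogonal to $s$ and to $\col Z$. The space $\diag(\mathbf W)^{-1/2}\col Y$ is $\col\{(I-ss')G\}$, where $G$ has rows $G_i'$. Both are $m$-dimensional subspaces of $s^\perp$ whose laws are invariant under rotations of $s^\perp$. Hence both are uniformly distributed.
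\end{proof}

Enlarging the probability space, we assume from now on that $\cN=\col Y$. Let $\bar{\rm P}^{(n)}_\nu$ be the law of $\cN$, which does not depend on $(\mu,\Sigma)$.

\begin{theorem}\label{lan}
Fix $\nu>0$, let $1\le k_n\le n-2$ be arbitrary, and put
$$\Gamma^{(n)}:=\min(\cI_k,\cJ_m).$$
Let $\Delta^{(n)}$ be the affine invariant statistic defined in \eqref{central} below. For every bounded sequence $\tau^{(n)}$,
$$
\log\frac{d\bar{\rm P}^{(n)}_{\nu+n^{-1/2}\tau^{(n)}}}{d\bar{\rm P}^{(n)}_{\nu}}=\tau^{(n)}\Delta^{(n)}-\frac12(\tau^{(n)})^2\,\Gamma^{(n)}+\oP(1)
$$
and $\Delta^{(n)}/\sqrt{\Gamma^{(n)}}\stackrel{\mathcal L}\to N(0,1)$, under $\bar{\rm P}^{(n)}_\nu$.
\end{theorem}

The limiting information is therefore $\cI_k$ for fixed $k$, $\cJ_m$ for fixed $m$, and $\cI_\infty$ whenever both $k$ and $m$ diverge. In particular, $n=k+2$ observations already allow invariant testing at the root-$n$ rate.

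\section{Locally and asymptotically optimal tests in arbitrary dimension}

\subsection{Estimation of location and scatter}

Let $m\ge1$ and fix a tuning constant $\lambda>1$. The likelihood equations of the $t$ model with $\lambda$ degrees of freedom are
\begin{equation}\label{Mest}
\hat\mu_\lambda=\frac{\sum_iw_iX_i}{\sum_iw_i},\qquad
\tilde\Sigma_\lambda=\frac1n\sum_iw_i(X_i-\hat\mu_\lambda)(X_i-\hat\mu_\lambda)',\qquad
w_i=\frac{\lambda+k}{\lambda+d_i^2(\hat\mu_\lambda,\tilde\Sigma_\lambda)}.
\end{equation}
By Kent and Tyler (1991), they have exactly one solution, which maximizes that likelihood, provided every affine subspace of dimension $j<k$ contains a fraction less than $(\lambda+j)/(\lambda+k)$ of the data. This holds almost surely, since the fraction is at most $(j+1)/n$.

We then set $\hat\Sigma_\lambda:=\hat t\,\tilde\Sigma_\lambda$, where $\hat t$ solves the likelihood equation for scale under tail weight~$\nu$,
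\begin{equation}\label{scale}
\frac1n\sum_i\omega_i(\hat\mu_\lambda,\hat t\,\tilde\Sigma_\lambda)=1.
\end{equation}
The left side increases with $\hat t$. If there is no root, we put $\hat t=1$. The resulting estimators are affine equivariant and require no moments.

\subsection{An efficient central sequence}

The next lemma describes the effect of estimating the nuisance parameters. Part (i) extends the substitution result of Ley and Neven to $k=o(\sqrt n)$, without their discreteness assumption. Part (ii) reaches dimensions close to $n$ and is the main technical step.

\begin{lemma}\label{plug}
The following hold under $(\mu,\Sigma,\nu)$.
\begin{enumerate}[(i)]
\item Let $k=o(\sqrt n)$, and let $(\check\mu,\check\Sigma)$ be any random pair such that
\begin{equation}\label{rate}
\|\Sigma^{-1/2}(\check\mu-\mu)\|+\|\Sigma^{1/2}\check\Sigma^{-1}\Sigma^{1/2}-I\|_F=\OP(k/\sqrt n).
\end{equation}
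Then $\Delta^{(n)*}(\check\mu,\check\Sigma)=\Delta^{(n)*}(\mu,\Sigma)+\OP(k/\sqrt n)$.
\item For every $\lambda>1$ and every sequence $k_n\ge1$ with $m\ge n^{2/5}$,
$$
\Delta^{(n)*}(\hat\mu_\lambda,\hat\Sigma_\lambda)=\Delta^{(n)*}(\mu,\Sigma)+\frac{2\lambda-2-\nu}{2\nu}\,\frac{\sqrt n}{m}+\oP(1).
$$
\end{enumerate}
\end{lemma}

The bias vanishes for $\lambda^*:=1+\nu/2$, which exceeds one for every $\nu>0$.

For smaller $m$ we use the duality. Let $\bar X$ be the sample mean and $\hat S$ the sample covariance matrix with divisor $n$. The numbers
$$\delta_i:=n-1-d_i^2(\bar X,\hat S)$$
are $n$ times the diagonal entries of the orthogonal projector onto $\cN$. Hence $\delta_i=Y_i'(Y'Y/n)^{-1}Y_i$: they are the squared Mahalanobis distances of the dual sample.

\begin{lemma}\label{dual}
If $1\le m<n^{2/5}$, then $\sum_ig_m(\log\delta_i)=\sum_ig_m(\log\|Y_i^0\|^2)+\oP(\sqrt n)$.
\end{lemma}

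This holds for every $\nu>0$, even when $\bar X$ and $\hat S$ have no population counterparts. The central sequence of Theorem~\ref{lan} is
\begin{equation}\label{central}
\Delta^{(n)}:=\begin{cases}\Delta^{(n)*}(\hat\mu_{\lambda^*},\hat\Sigma_{\lambda^*})&\text{if }m\ge n^{2/5},\\[2pt] n^{-1/2}\sum_ig_m(\log\delta_i)&\text{if }1\le m<n^{2/5}.\end{cases}
\end{equation}

\subsection{Optimal tests for tail weight}

All quantities are now computed at $\nu=\nu_0$. Let $Q^{(n)}_{\nu_0}$ be $\Delta^{(n)}/\sqrt{\cI_k}$ in the first case of \eqref{central}, and $\Delta^{(n)}/\sqrt{\cJ_m}$ in the second. The test $\phi^{(n)}_{\nu_0}$ rejects $\mathcal H_0$ when $|Q^{(n)}_{\nu_0}|$ exceeds the upper normal quantile $z_{\alpha/2}$. With $\Phi$ the standard normal distribution function, write
$$\pi(x):=1-\Phi(z_{\alpha/2}-x)+\Phi(-z_{\alpha/2}-x).$$

\begin{theorem}\label{main}
Fix $\nu_0>0$, and let $1\le k_n\le n-2$ be arbitrary. Then
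\begin{enumerate}[(i)]
\item the law of $Q^{(n)}_{\nu_0}$ does not depend on $(\mu,\Sigma)$, and it tends to $N(0,1)$ under $\mathcal H_0$;
\item under $\nu=\nu_0+n^{-1/2}\tau^{(n)}$ with $\tau^{(n)}$ bounded, $Q^{(n)}_{\nu_0}-\tau^{(n)}\sqrt{\Gamma^{(n)}}\stackrel{\mathcal L}\to N(0,1)$, so that the power of $\phi^{(n)}_{\nu_0}$ is $\pi(\tau^{(n)}\sqrt{\Gamma^{(n)}})+o(1)$;
\item $\phi^{(n)}_{\nu_0}$ is locally and asymptotically maximin among affine invariant tests of asymptotic level $\alpha$;
\item $\phi^{(n)}_{\nu_0}$ is locally and asymptotically maximin among all tests of asymptotic level $\alpha$ if and only if $n-k_n\to\infty$.
\end{enumerate}
Furthermore, for every sequence $k_n\ge1$, including $k_n\ge n-1$, any test of asymptotic level $\alpha$ has guaranteed power at most $\pi(\tau_1\sqrt{\cI_k})+o(1)$. This bound is attained by applying $\phi^{(n)}_{\nu_0}$ to the first $\min(k,\lfloor n/2\rfloor)$ coordinates.
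\end{theorem}

For fixed $k$, Theorem~\ref{main} and Lemma~\ref{plug}(i) give back Theorem 2 of Ley and Neven. Those authors found a strictly positive cost for not knowing $\Sigma$. That cost disappears when $k$ and $n-k$ both diverge, however slowly: the test is then as powerful as if the $W_i$ were observed. The gain from the dimension can be large. At $\nu_0=4$, we have $\cI_1\approx0.0036$ and $\cI_\infty\approx0.036$.

The last assertion of the theorem rests on the fact that subvectors share the same mixing variable, which Ke \emph{et al.} (2018) exploited for moment estimation. The resulting test depends on the choice of coordinates. By (iii) and (iv), invariance has to be given up for efficiency exactly when $n-k$ does not tend to $+\infty$.

For $\nu_0>1$, the choice $\lambda=\nu_0$ gives the constrained maximum likelihood estimators, with $\hat t=1$. Then $\Delta^{(n)*}(\hat\mu_{\nu_0},\hat\Sigma_{\nu_0})^2/\cI_k$ is Rao's score statistic, and Lemma~\ref{plug}(ii) and Theorem~\ref{main} have the following consequence.

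\begin{corollary}
Let $\nu_0>1$. If $(n-k)/\sqrt n\to\infty$, the score test with $\chi^2_1$ critical values has asymptotic level $\alpha$ and is locally and asymptotically maximin among all tests. If $(n-k)/\sqrt n\to\kappa\in(0,\infty)$, its size tends to
$$\pi\Big(\frac{\nu_0-2}{2\nu_0\,\kappa\sqrt{\cI_\infty}}\Big),$$
which exceeds $\alpha$ unless $\nu_0=2$.
\end{corollary}

\section{Final comments and outlook on estimation}

Because $Q^{(n)}_{\nu_0}$ is a pivot, its exact critical values can be obtained by simulation under $\mu=0$ and $\Sigma=I$. Inverting the test gives confidence sets for $\nu$ in every dimension $k\le n-2$. Our power results are asymptotic, and we have not studied their finite-sample accuracy.

In high dimension, the proof of Lemma~\ref{plug} also yields an efficient estimator that needs no preliminary estimate of $\nu$. Compute the weights $w_i$ of \eqref{Mest} once, for any fixed $\lambda>1$, and fit a Gamma distribution to them. That is, let $\hat\nu^{(n)}$ solve
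$$\vartheta(\hat\nu^{(n)})=-\frac1n\sum_i\log w_i.$$

\begin{theorem}\label{est}
If $\min(k,n-k)/\sqrt n\to\infty$, then for every $\nu>0$,
$$\sqrt n\,(\hat\nu^{(n)}-\nu)=\cI_\infty^{-1}n^{-1/2}\sum_i\ell(W_i)+\oP(1)\stackrel{\mathcal L}\to N(0,\cI_\infty^{-1}).$$
\end{theorem}

This affine invariant estimator is thus asymptotically equivalent to the maximum likelihood estimator based on the unobserved $W_i$. We do not treat point estimation in the other regimes.

\appendix
\section{Technical proofs}

We may take $\mu=0$ and $\Sigma=I$, and we pass to subsequences whenever convenient. The positive constants $c,C$ depend only on $\nu$ and $\lambda$, and ``w.h.p.'' means with probability tending to one. Put $\bar W:=n^{-1}\sum_iW_i$, $V_i:=W_i/\bar W$ and $s_i:=(V_i/n)^{1/2}$. Note that $\max_iV_i=\OP(\log n)$.

If $\xi_1,\dots,\xi_n$ are i.i.d.\ in a Euclidean space, which may depend on $n$, and $\E\|\xi_1\|^2\le C$, then
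\begin{equation}\label{hilb}
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|=\OP(\sqrt n).
\end{equation}
We apply this to matrices and tensors with the Frobenius norm.

\medskip\noindent{\bf Proof of Lemma \ref{info}.}
In the Student case put $R:=-\log\|X_1\|^2$. In both models, $R$ is $\log W$ plus an independent variable, and the score is $f=\E[\ell(W)-\beta(W-1)|R]$ with $\E f(W-1)=0$. Hence $\E f\ell(W)=\E f^2$, which gives \eqref{pyth}. The left sides of \eqref{pyth} are positive because $W$ has a density given $R$.

Let $T:=\log W-\E\log W$. Then $\E(W-1)T^2=\psi'(a+1)+a^{-2}-\psi'(a)=0$, so
$$\E f\,(R-\E R)^2=\tfrac12\E T^3=\tfrac12\psi''(a)\ne0.$$
Thus $\E f^2>0$. The limit of $\cI_k$ follows from its formula. As $m\to\infty$, we have $e^R/m\to W$ and $\ell(e^R/m)\to\ell(W)$ in $L^2$. Therefore $\E[W|R]\to W$ and $\E[\ell(W)|R]\to\ell(W)$ in $L^2$, which gives $\beta_m\to0$ and $\cJ_m\to\cI_\infty$. \hfill$\square$

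\medskip\noindent{\bf Proof of Lemma \ref{plug}(i).}
Let $\varrho:=k/\sqrt n$ and $\check\omega_i:=\omega_i(\check\mu,\check\Sigma)$, and consider the unit vectors $v_i:=(\sqrt\nu,X_i')'/(\nu+\|X_i\|^2)^{1/2}$. Then $\check\omega_i=\omega_i/(1+e_i)$, where
$$
e_i:=v_i'Mv_i,\qquad M:=\begin{pmatrix}\check\mu'\check\Sigma^{-1}\check\mu/\nu&-\check\mu'\check\Sigma^{-1}/\sqrt\nu\\-\check\Sigma^{-1}\check\mu/\sqrt\nu&\check\Sigma^{-1}-I\end{pmatrix}.
$$
By \eqref{rate}, $\max_i|e_i|\le\|M\|_F=\OP(\varrho)$ and $M_{11}=\OP(\varrho^2)$.

The squared first coordinate of $v_i$ is $B_i:=\nu\omega_i/(\nu+k)$, and the moments of $\omega_i=\E[W_i|X_i]$ are bounded in $k$. By spherical symmetry, $\E(1+\omega_i)v_iv_i'$ is diagonal with entries $O(1/k)$. So \eqref{hilb} gives $\|\sum_i(1+\omega_i)v_iv_i'\|=\OP(n/k)$, and
\begin{equation}\label{quad}
\sum_i(1+\omega_i)e_i^2\le\sum_i(1+\omega_i)v_i'M^2v_i=\OP(k).
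\end{equation}
Taylor's formula now yields
$$\sum_i\{h_k(\check\omega_i)-h_k(\omega_i)\}={\rm tr}\Big\{M\sum_i(c_k\omega_i-\tfrac12)v_iv_i'\Big\}+\OP(k).$$
Beta moments give $\E(c_k\omega_i-\frac12)(1-B_i)=0$. Hence $\E(c_k\omega_i-\frac12)v_iv_i'$ vanishes except for its $(1,1)$ entry, which is $O(1/k)$. By \eqref{hilb}, the trace is $\OP(n\varrho^2/k+\sqrt n\varrho)=\OP(k)$. \hfill$\square$

\medskip
Before proving part (ii), we rewrite \eqref{Mest}. For $w\in(0,\infty)^n$, let $H(w)$ be the orthogonal projector onto $\diag(w)^{1/2}\col(\one,X)$. Suppose that
\begin{equation}\label{weq}
nH_{ii}(w)+(\lambda-1)w_i=\lambda+k,\qquad i=1,\dots,n.
\end{equation}
Summing over $i$ gives $\sum_iw_i=n$. Then $nH_{ii}(w)=w_i(1+d_i^2)$, where $d_i^2$ is computed from the $w$-weighted mean and covariance matrix. Thus \eqref{Mest} holds. By uniqueness, it suffices to construct one solution of \eqref{weq}.

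\medskip\noindent{\bf Proof of Lemma \ref{plug}(ii) for $k\le n^{2/5}$.}
Here $\sqrt n/m\to0$, so we only need to check \eqref{rate}. We use the lifting of Kent and Tyler (1991) and convexity along matrix exponentials, in the spirit of Franks and Moitra (2020).

\emph{Step 1: location and shape.} Let $t_k$ be such that $w^0:=(\lambda+k)/(\lambda+\|X_1\|^2/t_k)$ has mean one. Since $\|X_1\|^2/k\to1/W_1$, Fatou's lemma shows that $t_k\le2$ for large $k$. Hence $t_k\le C$ and $w^0\le C\omega_1$. Put
$$z_i:=(1,X_i'/\sqrt{t_k})',\qquad y_i:=(\sqrt{\lambda-1},z_i')'\big/(\lambda-1+\|z_i\|^2)^{1/2}.$$
The $y_i$ are unit vectors, and $(\lambda+k)\E y_1y_1'=\diag(\lambda-1,I_{k+1})$. For symmetric $A$ of order $k+1$, define
$$F(A):=-{\rm tr}A+\frac{\lambda+k}n\sum_i\log(\lambda-1+z_i'e^Az_i).$$
Let $\gamma$ be the mean of the last $k$ diagonal entries of $A$, and let $D:=\diag(0,A)-\gamma I_{k+2}$. The linear map $A\mapsto D$ is injective, and
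$$F(A)-F(0)=\frac{\lambda+k}n\sum_i\{\log(y_i'e^Dy_i)-\E y_1'Dy_1\}.$$
Let $\|D\|_F\le1$. For a unit vector $y$, the map $t\mapsto\log(y'e^{tD}y)$ is the cumulant generating function of a law on $[-1,1]$ with variance $v(y):=y'D^2y-(y'Dy)^2$. Its second derivative on $[0,1]$ is therefore at least $e^{-2}v(y)$. Applying \eqref{hilb} to $y_iy_i'$ and $y_i^{\otimes4}$, we obtain, uniformly in such $D$,
\begin{equation}\label{conv}
F(A)-F(0)\ge c(\lambda+k)\E v(y_1)-\OP(\varrho)\|D\|_F.
\end{equation}

We claim that $(\lambda+k)\E v(y_1)\ge c\|D\|_F^2$. First, $(\lambda+k)\E y_1'D^2y_1\ge\min(\lambda-1,1)\|D\|_F^2$. The first two coordinates of $y_1$ have squared norm $\lambda w^0/(\lambda+k)$. The other $k$ have a uniform direction $U$, independent of $w^0$. The lower right $k\times k$ block $D_*$ of $D$ has trace zero, so $\E(U'D_*U)^2=2\|D_*\|_F^2/\{k(k+2)\}$. Expanding $y_1'Dy_1$ by blocks gives $\E(y_1'Dy_1)^2\le C\|D\|_F^2/k^2$, which proves the claim for large $k$. For each of the remaining $k$, the quadratic form $\E v(y_1)$ is positive definite. Indeed, if it vanishes, $y_1$ is almost surely an eigenvector of $\diag(0,A)$. The eigenvalue is zero because the first coordinate of $y_1$ is nonzero, and so $A=0$.

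By \eqref{conv}, $F$ has a local minimizer $\hat A$ with $\|\hat D\|_F=\OP(\varrho)$. Stationarity means that
$$e^{-\hat A}=\frac1n\sum_iw_iz_iz_i',\qquad w_i=\frac{\lambda+k}{\lambda-1+z_i'e^{\hat A}z_i}.$$
These weights solve \eqref{weq}. Consequently,
$$z'e^{\hat A}z=1+(x-\hat\mu_\lambda)'\tilde\Sigma_\lambda^{-1}(x-\hat\mu_\lambda)\qquad\text{for all }z=(1,x'/\sqrt{t_k})'.$$
Since $\|e^{\hat A-\hat\gamma I}-I\|_F=\OP(\varrho)$, comparison of coefficients shows that $\check\mu:=\hat\mu_\lambda$ and $\check\Sigma:=e^{\hat\gamma}\tilde\Sigma_\lambda/t_k$ satisfy \eqref{rate}.

\emph{Step 2: scale.} Let $\Psi(\theta):=n^{-1}\sum_i\omega_i(\check\mu,e^\theta\check\Sigma)$. By \eqref{quad} and the Cauchy--Schwarz inequality, $\Psi(0)=1+\OP(\sqrt{k/n})$. Each summand is nondecreasing in $\theta$. W.h.p., at least $cn$ observations satisfy $k\le\|X_i\|^2\le2k$, and their summands have derivative at least $c$ on $[-1,1]$. Hence the root of $\Psi=1$ is $\hat\theta=\OP(\sqrt{k/n})$. As $\|I_k\|_F=\sqrt k$, the matrix $\hat\Sigma_\lambda=e^{\hat\theta}\check\Sigma$ also satisfies \eqref{rate}. \hfill$\square$

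\medskip\noindent{\bf Proof of Lemma \ref{plug}(ii) for $k>n^{2/5}$.}
We linearize \eqref{weq} in the supremum norm, an idea used by Zhang \emph{et al.} (2016) for Tyler's weights, and carry the expansion to second order. Let $r:=\min(k,n-k)\ge n^{2/5}$. We write $\tO(x)$ for $\OP(x\log^Cn)$. For vectors, this refers to the supremum norm.

\emph{Step 1: a random Laplacian.} Let $P$ be the orthogonal projector onto $\col Z$, and let $\Pi$ be one of $P$ and $I-P$ having rank $r$. It is uniformly distributed and independent of $\mathbf W$. Define
$$\eta_i:=nP_{ii}-k,\qquad L:=n\{\diag(P_{11},\dots,P_{nn})-(P_{ij}^2)_{i,j}\}.$$
Then $\eta\perp\one$, $L\one=0$ and $x'Lx=\frac n2\sum_{i,j}P_{ij}^2(x_i-x_j)^2$. In particular, $L$ is unchanged when $P$ is replaced by $\Pi$.

Since $\Pi_{ii}$ is Beta$(r/2,(n-r)/2)$, chi-square tail bounds give $\|\eta\|_\infty=\tO(\sqrt r)$. Thus $\Pi_{ii}=(1+\oP(1))r/n$ uniformly in $i$. Given $\Pi_{ii}$, the vector $(\Pi_{ij})_{j\ne i}$ is uniform on the sphere of squared radius $\Pi_{ii}(1-\Pi_{ii})$. Represent it as a normalized Gaussian vector. Gaussian tail bounds, Hoeffding's inequality and a union bound show that, w.h.p.,
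\begin{itemize}
\item $P_{ij}^2\le Cr(\log n)/n^2$ for all $i\ne j$;
\item for each $i$, at most $n/4$ indices $j\ne i$ have $P_{ij}^2<cr/n^2$.
\end{itemize}
For $x\perp\one$ we have $\frac12\sum_{i,j}(x_i-x_j)^2=n\|x\|^2$, and the exceptional pairs contribute at most $n\|x\|^2/2$. Hence $x'Lx\ge cr\|x\|^2$. Let $L^{-1}$ denote the inverse on $\one^\perp$. If $x=L^{-1}y$, then $\|x\|_1\le\sqrt n\|x\|\le Cn\|y\|_\infty/r$ and $nP_{ii}(1-P_{ii})x_i=y_i+n\sum_{j\ne i}P_{ij}^2x_j$. Therefore, w.h.p.,
\begin{equation}\label{Linf}
\|L^{-1}y\|_\infty\le C\,\frac{\log n}r\,\|y\|_\infty\qquad\text{for all }y\perp\one.
\end{equation}

When $r\le n^{3/5}$, we need two finer estimates:
\begin{equation}\label{fine}
\|L^{-1}-r^{-1}I\|=\tO(r^{-3/2})\ \text{ on }\one^\perp,\qquad \|\eta\|^2/r^2=2n/r+\tO(n^{3/10}).
\end{equation}
To prove them, write $\Pi=N(N'N)^{-1}N'$, where $N$ is an $n\times r$ standard Gaussian matrix with rows $N_i'$. Put $\Omega:=N'N/n$. We have $\|\Omega-I\|=\OP(\sqrt{r/n})$ (Davidson and Szarek, 2001), so a second moment calculation gives $\|\Omega^{-1}-I\|_F=\OP(r/\sqrt n)$.

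For independent random vectors $\xi_i$ in $\mathbb R^d$, $d\geq2$, an inequality of Rudelson (1999), in the form given by Tropp (2016, Theorem 5.1), states that
$$\E\Big\|\sum_i\xi_i\xi_i'\Big\|\le C\Big\{\Big\|\sum_i\E\xi_i\xi_i'\Big\|+\log d\ \E\max_i\|\xi_i\|^2\Big\}.$$
Take $\xi_i:={\rm vec}(N_iN_i'-I)$, for which $\|\E\xi_i\xi_i'\|=2$ and $\E\max_i\|\xi_i\|^2\le Cr^2$. The matrix $\Xi$ with rows $\xi_i'$ then satisfies $\|\Xi\|^2=\tO(n+r^2)$. For $x\perp\one$,
$$
n\sum_{i,j}\Pi_{ij}^2x_ix_j=\frac1n\Big\|\Omega^{-1/2}\sum_ix_i(N_iN_i'-I)\,\Omega^{-1/2}\Big\|_F^2\le\tO(1+r^2/n)\|x\|^2.
$$
Together with the bound on $\eta$, this gives $\|L-rI\|=\tO(\sqrt r)$ on $\one^\perp$, and hence the first part of \eqref{fine}. Next, up to sign, $\eta$ is the projection onto $\one^\perp$ of $(\|N_i\|^2)_i+\Xi\,{\rm vec}(\Omega^{-1}-I)$. So $\|\eta\|=\sqrt{2nr}+\tO(r+r^2/\sqrt n)$. It follows that $\|\eta\|^2/r^2=2n/r+\tO(\sqrt{n/r}+\sqrt r)$, which is the second part.

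\emph{Step 2: perturbation of the weights.} For $\epsilon\in\mathbb R^n$, write $e^\epsilon$ for $\diag(e^{\epsilon_i})$. Put $w_i(\epsilon):=nV_ie^{\epsilon_i}/\sum_jV_je^{\epsilon_j}$, and let $P(\epsilon)$ be the projector onto $e^{\epsilon/2}\col Z$. Let $q$ be the unit vector along $(I-P)s$, and $q(\epsilon)$ the unit vector along $(I-P(\epsilon))e^{\epsilon/2}q$. Then
$$H(w(\epsilon))=P(\epsilon)+q(\epsilon)q(\epsilon)'.$$

The matrix $I-P(\epsilon)$ projects onto $e^{-\epsilon/2}(\col Z)^\perp$. So, if $u_i'$ are the rows of an orthonormal basis matrix of the range of $\Pi$, the perturbed version of $\Pi$ has diagonal entries
$$\Pi_{ii}(\epsilon)=e^{\pm\epsilon_i}u_i'\Big(\sum_je^{\pm\epsilon_j}u_ju_j'\Big)^{-1}u_i.$$
Here $\|u_i\|^2\le2r/n$ w.h.p., and $\|\sum_jx_ju_ju_j'\|\le\|x\|_\infty$. On $\|\epsilon\|_\infty\le1$, the function $n\Pi_{ii}(\epsilon)$ and its first two derivatives, as multilinear forms for the supremum norm, are therefore bounded by $Cr$. Differentiating at zero, we find $(nP_{ii}(\epsilon)-k)_i=\eta+L\epsilon+\rho(\epsilon)$, where $\rho(0)=0$ and
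\begin{equation}\label{rho}
\|\rho(\epsilon)-\rho(\tilde\epsilon)\|_\infty\le Cr(\|\epsilon\|_\infty+\|\tilde\epsilon\|_\infty)\|\epsilon-\tilde\epsilon\|_\infty.
\end{equation}

Let $x:=(e^{\epsilon/2}-e^{-\epsilon/2})q$, so that $\|x\|\le C\|\epsilon\|_\infty$. Since $P(\epsilon)e^{-\epsilon/2}q=0$,
$$(I-P(\epsilon))e^{\epsilon/2}q=e^{\epsilon/2}q-P(\epsilon)x=e^{-\epsilon/2}q+(I-P(\epsilon))x.$$
We use the expression that involves $\Pi(\epsilon)$, whose rows have squared norm at most $Cr/n$. For $\|\epsilon\|_\infty\le c$, it gives
\begin{equation}\label{qeps}
\|q(\epsilon)-q\|\le C\|\epsilon\|_\infty,\qquad nq_i(\epsilon)^2\le C(nq_i^2+r\|\epsilon\|_\infty^2).
\end{equation}

Given $\mathbf W$, rotation invariance shows that $q=\sqrt B\,s+\sqrt{1-B}\,U$, where $B$ is Beta$((n-k)/2,k/2)$ and $U$ is uniform on the unit sphere of $s^\perp$. We have $B=m/n+\OP(n^{-1/2})$. We can realize $U$ within Euclidean distance $\OP(n^{-1/2})$ of an $N(0,I/n)$ vector independent of $\mathbf W$. Since $\sum_i(V_i-1)=0$, Chebyshev's inequality then shows that $\sum_i(V_i-1)s_iU_i$ and $\sum_i(V_i-1)U_i^2$ are $\tO(n^{-1/2})$. Also, $\sum_i(V_i-1)s_i^2=\|V-\one\|^2/n=2/\nu+\OP(n^{-1/2})$. Hence
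\begin{equation}\label{q0}
\|q\|_\infty=\tO(n^{-1/2}),\qquad n\sum_i(V_i-1)q_i^2=2m/\nu+\tO(\sqrt n).
\end{equation}

\emph{Step 3: solution of the weight equation.} Put $f_i(\epsilon):=nq_i(\epsilon)^2-1+(\lambda-1)(w_i(\epsilon)-1)$. Equation \eqref{weq} for $w(\epsilon)$ reads
$$\eta+L\epsilon+\rho(\epsilon)+f(\epsilon)=0,$$
and all four terms are orthogonal to $\one$. By \eqref{rho}--\eqref{q0}, uniformly on $\|\epsilon\|_\infty\le c$,
$$\|\rho(\epsilon)\|_\infty+\|f(\epsilon)\|_\infty\le\tO(1)+Cr\|\epsilon\|_\infty^2,\qquad\|f(\epsilon)-f(0)\|_1\le Cn\|\epsilon\|_\infty.$$
In view of \eqref{Linf}, for a large constant $K$ the continuous map $\epsilon\mapsto-L^{-1}\{\eta+\rho(\epsilon)+f(\epsilon)\}$ w.h.p.\ sends the set $\{\epsilon\perp\one:\|\epsilon\|_\infty\le r^{-1/2}\log^Kn\}$ into itself. By Brouwer's theorem it has a fixed point, which we now denote by $\epsilon$. The weights in \eqref{Mest} are $w=w(\epsilon)$.

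Let $\epsilon^{(1)}:=-L^{-1}\eta$ and $\epsilon^{(2)}:=-L^{-1}\rho(\epsilon^{(1)})$. Both are functions of $Z$ alone. From \eqref{Linf} and \eqref{rho} we obtain, successively,
\begin{equation}\label{exp}
\epsilon=\epsilon^{(1)}+\tO(r^{-1}),\qquad\epsilon=\epsilon^{(1)}+\epsilon^{(2)}-L^{-1}f(\epsilon)+\tO(r^{-3/2}).
\end{equation}

\emph{Step 4: two sums.} Note that $nr^{-3/2}\le n^{2/5}$. Conditioning on $Z$ and using Chebyshev's inequality gives
$$(V-\one)'(\epsilon^{(1)}+\epsilon^{(2)})=\tO(\sqrt{n/r}),\qquad\sum_i(V_i-1)(\epsilon_i^{(1)})^2=\tO(\sqrt n/r).$$
Moreover, $\|L^{-1}(V-\one)\|_\infty=\tO(1/r)$ and $\|f(\epsilon)-f(0)\|_1=\tO(nr^{-1/2})$. So \eqref{exp} yields
$$(V-\one)'\epsilon=-(V-\one)'L^{-1}f(0)+\tO(n^{2/5}),\qquad\sum_iV_i\epsilon_i^2=\|L^{-1}\eta\|^2+\tO(n^{2/5}).$$
If $r\le n^{3/5}$, we conclude from \eqref{fine} and \eqref{q0} that
\begin{equation}\label{sums}
(V-\one)'\epsilon=-\frac{2n}{\nu r}\Big(\lambda-1+\frac mn\Big)+\tO(n^{2/5}),\qquad\sum_iV_i\epsilon_i^2=\frac{2n}r+\tO(n^{2/5}).
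\end{equation}
If $r>n^{3/5}$, all the leading terms are $\tO(n/r)=\tO(n^{2/5})$ by \eqref{Linf}, so \eqref{sums} holds as well.

\emph{Step 5: the statistic.} Let $\zeta$ be a constant. Suppose that positive numbers $w_i^*$ sum to $n$ and are proportional to $w_i\exp\{-\zeta w_i/k+\tO(r^{-3/2})\}$. They are then proportional to $V_ie^{x_i}$, where $x=\epsilon-\zeta(V-\one)/k+\tO(r^{-3/2})$. Thus
$$\sum_i\log\frac{w_i^*}{V_i}=\sum_ix_i-n\log\Big(\frac1n\sum_iV_ie^{x_i}\Big).$$
Here $\sum_ix_i=\tO(n^{2/5})$, and
$$\sum_iV_ie^{x_i}=n+(V-\one)'\epsilon-\frac\zeta k\|V-\one\|^2+\frac12\sum_iV_i\epsilon_i^2+\tO(n^{2/5}).$$
By \eqref{sums}, the last expression is $n+\tO(n^{3/5})$. Linearizing the logarithm therefore costs $\tO(n^{1/5})$, and
\begin{equation}\label{logs}
\sum_i\log\frac{w_i^*}{V_i}=\frac nr\Big\{\frac2\nu\Big(\lambda-1+\frac mn\Big)-1\Big\}+\frac{2\zeta n}{\nu k}+\tO(n^{2/5}).
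\end{equation}
We also have
\begin{equation}\label{logV}
\sum_i\log V_i+n\vartheta(\nu)=2\sum_i\ell(W_i)+n(\bar W-1-\log\bar W)=2\sum_i\ell(W_i)+\OP(1).
\end{equation}

By \eqref{Mest},
$$\omega_i(\hat\mu_\lambda,t\tilde\Sigma_\lambda)=\frac{(\nu+k)\,t\,w_i}{\lambda+k+(\nu t-\lambda)w_i}.$$
The average over $i$ is $t+\tO(1/k)$, uniformly on $[1/2,2]$. So \eqref{scale} has a root $\hat t=1+\tO(1/k)$, and \eqref{logs} applies to $w_i^*=\omega_i(\hat\mu_\lambda,\hat\Sigma_\lambda)$ with $\zeta=\nu-\lambda$. Since $\vartheta(\nu+k)=1/k+O(k^{-2})$, we arrive at
$$2\sqrt n\,\Delta^{(n)*}(\hat\mu_\lambda,\hat\Sigma_\lambda)=2\sum_i\ell(W_i)+b_n+\tO(n^{2/5}),$$
where
$$b_n:=\frac nr\Big\{\frac2\nu\Big(\lambda-1+\frac mn\Big)-1\Big\}+\frac nk\Big(1-\frac{2\lambda}\nu\Big).$$
If $r=k$, the terms of order $n/k$ cancel, and both $b_n$ and $n/m$ are bounded. If $r=m+1$, then $n/k\le2$. In both cases,
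$$b_n=\frac{2\lambda-2-\nu}\nu\,\frac nm+O(n^{1/5}).$$
Finally, $n^{-1/2}\sum_i\ell(W_i)=\Delta^{(n)*}(\mu,\Sigma)+\oP(1)$ by Lemma~\ref{info}. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{dual}.}
\emph{Step 1: regularity, uniformly in $m$.} Let $\mathcal A$ be the class of functions, indexed by $m$, that are polynomials in finitely many of the maps $x\mapsto\E[W^j(\log W)^l|R=x]$, with integers $j,l\ge0$. The monomials are fixed and the coefficients are bounded in $m$. By Lemma~\ref{info}, $g_m\in\mathcal A$.

Write the conditional expectation as a ratio of convolutions, and differentiate the factor that involves the density of $\log W$. For $\varphi(t)=e^{jt}t^l$, this gives
$$\frac d{dx}\E[\varphi(\log W)|R=x]=\E[\varphi'(\log W)|R=x]-a\,{\rm Cov}(\varphi(\log W),W\,|\,R=x).$$
So $\mathcal A$ is closed under differentiation. For $f\in\mathcal A$, Jensen's inequality shows that every moment of $f(R)$ is bounded in $m$. The same is true of $f(R+t)$, uniformly in $|t|\le1/2$, because the likelihood ratio of $e^tW$ to $W$ is bounded in $L^2$. On an interval of length one, $\sup|f|\le\int(|f|+|f'|)$. Hence the envelope
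$$\bar f(x):=\sup_{|t|\le1/2}(|f|+|f'|+|f''|)(x+t)$$
also has all moments of $\bar f(R)$ bounded in $m$. Differentiating $\E g_m(R+t)$ at zero gives
$$\E g_m'(R)=a\,\E g_m(R)(W-1)=0.$$

\emph{Step 2: the centering.} Let $\check Y_i:=Y_i/(1-s_i^2)^{1/2}$. Given $\mathbf W$, the vectors $\check Y_i$ and $Y_i^0$ are jointly Gaussian, each is $N(0,W_iI)$, and their cross-covariances are multiples of $I$. The event $\mathcal E:=\{\max_is_i^2\le n^{-3/4}\}$ holds w.h.p. On it, vectors with different indices have correlation at most $2n^{-3/4}$ in absolute value.

An even function has no Hermite component of degree one. By Mehler's formula, the conditional correlation between even functions of two such vectors is thus at most $4n^{-3/2}$. For an even $\varphi$ with values in a Euclidean space, it follows that
\begin{equation}\label{mehler}
\E\,1_{\mathcal E}\Big\|\sum_i\{\varphi(\check Y_i)-\varphi(Y_i^0)\}\Big\|^2\le n\,\E\|\varphi(\check Y_1)-\varphi(Y_1^0)\|^2+16\sqrt n\,\E\|\varphi(Y_1^0)\|^2.
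\end{equation}
In particular, \eqref{hilb} remains valid for $\xi_i=\varphi(\check Y_i)$.

Put $R_i:=\log\|Y_i^0\|^2$ and $\check R_i:=\log\|\check Y_i\|^2$. The conditional correlation between $\check Y_1$ and $Y_1^0$ is $(1-s_1^2)^{1/2}$. So $\|\check Y_1-Y_1^0\|=\oP(\sqrt m)$, whereas $\sqrt m/\|Y_1^0\|=\OP(1)$. Hence $\check R_1-R_1=\oP(1)$. For $f\in\mathcal A$, Step 1 shows that $f(\check R_1)-f(R_1)$ tends to zero in probability and is bounded in $L^4$, so it tends to zero in $L^2$. On $\mathcal E$, we also have $\log\|Y_i\|^2=\check R_i+O(n^{-3/4})$. With \eqref{mehler}, we obtain
\begin{equation}\label{center}
\sum_if(\log\|Y_i\|^2)=\sum_if(\check R_i)+\OP(n^{1/4})=\sum_if(R_i)+\oP(\sqrt n),\qquad f\in\mathcal A.
\end{equation}

\emph{Step 3: the standardization.} Let $U_i:=\check Y_i/\|\check Y_i\|$ and $M:=(Y'Y/n)^{-1}-I$. Since $\E Y_1^0Y_1^{0\prime}=I$, applying \eqref{hilb} to $\check Y_i\check Y_i'/m$ gives $\|n^{-1}\sum_i\check Y_i\check Y_i'-I\|_F=\OP(m/\sqrt n)$. Replacing $\check Y_i$ by $Y_i$ changes this matrix by $\OP(mn^{-3/4})$ in Frobenius norm. Hence $\|M\|_F=\OP(m/\sqrt n)=\oP(1)$.

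Now $\log\delta_i=\check R_i+\log(1-s_i^2)+\log(1+U_i'MU_i)$. So w.h.p., for all $i$,
$$|g_m(\log\delta_i)-g_m(\check R_i)-g_m'(\check R_i)U_i'MU_i|\le C\bar g_m(\check R_i)(n^{-3/4}+U_i'M^2U_i).$$
Each $U_i$ is uniform on the sphere and independent of $\check R_i$. By \eqref{hilb} and Step 1,
$$\Big\|\sum_ig_m'(\check R_i)U_iU_i'\Big\|_F=\OP(\sqrt n),\qquad\Big\|\sum_i\bar g_m(\check R_i)U_iU_i'\Big\|=\OP(n/m).$$
Therefore $\sum_i\{g_m(\log\delta_i)-g_m(\check R_i)\}=\OP(m+n^{1/4})$, and \eqref{center} completes the proof. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{lan}.}
We may assume that $\tau^{(n)}\to\tau$ and that one of three cases holds:
\begin{enumerate}[(a)]
\item $k$ is constant, and we put $\beta:=1/(\nu+k)$ and $\Gamma:=\cI_k$;
\item $k,m\to\infty$, and we put $\beta:=0$ and $\Gamma:=\cI_\infty$;
\item $m$ is constant, and we put $\beta:=\beta_m$ and $\Gamma:=\cJ_m$.
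\end{enumerate}
By Lemmas \ref{info}, \ref{plug} and \ref{dual} and the central limit theorem, $\Gamma^{(n)}\to\Gamma$ and $\Delta^{(n)}\stackrel{\mathcal L}\to N(0,\Gamma)$ in each case.

Let $u(W):=\ell(W)-\beta(W-1)$, $\sigma^2:=\E u(W)^2$ and $S_n:=n^{-1/2}\sum_iu(W_i)$. Put $\nu_n:=\nu+n^{-1/2}\tau^{(n)}$ and $\theta_n:=\beta\tau^{(n)}/(a\sqrt n)$. If the $W_i$ are given shape $\nu_n/2$ and rate $e^{\theta_n}\nu_n/2$, the sample is Student with parameters $(0,e^{\theta_n}I,\nu_n)$. The corresponding Gamma likelihood ratio $\Lambda_n$ satisfies
$$\log\Lambda_n=\tau S_n-\tau^2\sigma^2/2+\oP(1).$$
It is uniformly integrable, since its limit in law has mean one. The likelihood ratio for a statistic generating a $\sigma$-field $\mathcal F_n$ is $\bar\Lambda_n:=\E[\Lambda_n|\mathcal F_n]$.

Suppose that $T_n$ is $\mathcal F_n$-measurable, that $T_n\stackrel{\mathcal L}\to N(0,\Gamma)$, and that
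\begin{equation}\label{indep}
\E\big[\chi_n\{e^{{\rm i}t(S_n-T_n)}-e^{-t^2(\sigma^2-\Gamma)/2}\}\big]\to0
\end{equation}
for all real $t$ and all uniformly bounded $\mathcal F_n$-measurable $\chi_n$. We claim that
\begin{equation}\label{claim}
\log\bar\Lambda_n=\tau T_n-\tau^2\Gamma/2+\oP(1).
\end{equation}
Let $\Lambda_n^0:=\exp(\tau T_n-\tau^2\Gamma/2)$ and $\chi_n:={\rm sign}(\bar\Lambda_n-\Lambda_n^0)1\{\Lambda_n^0\le K\}$. Along a subsequence, $(\chi_n,T_n,S_n-T_n)$ converges in law to some $(\chi,T,U)$. By \eqref{indep}, $U$ is $N(0,\sigma^2-\Gamma)$ and independent of $(\chi,T)$. By uniform integrability, $\E\chi_n\bar\Lambda_n=\E\chi_n\Lambda_n$ and $\E\chi_n\Lambda_n^0$ have the same limit, namely $\E\chi e^{\tau T-\tau^2\Gamma/2}$. Thus $\E|\bar\Lambda_n-\Lambda_n^0|1\{\Lambda_n^0\le K\}\to0$ for every $K$. Since $T_n$ is tight, \eqref{claim} follows.

It remains to check \eqref{indep} for $\mathcal F_n=\sigma(\cN)$ and $T_n=\Delta^{(n)}$. In doing so we may enlarge $\mathcal F_n$, change $T_n$ by $\oP(1)$, and change the probability measure by $o(1)$ in total variation.

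In case (a), take $\mathcal F_n=\sigma(X)$ and $T_n=\Delta^{(n)*}(0,I)$. Given $X$, the summands of $S_n-T_n$ are independent and centered. The law of large numbers for their conditional moments and Lyapunov's theorem give \eqref{indep}.

In case (b), $S_n-\Delta^{(n)}=\oP(1)$ by Lemmas \ref{info}, \ref{plug} and \ref{dual}, and $\sigma^2=\Gamma$.

In case (c), take $\mathcal F_n=\sigma(Y)$ and $T_n=n^{-1/2}\sum_ig_m(\log\|Y_i\|^2)$, as Lemma~\ref{dual} and \eqref{center} allow. Given $\mathbf W$, the rows of $Y$ are distributed as the $Y_i^0$ conditioned on $\sum_iY_i^0=0$. The conditional density of this sum at zero is $(2\pi n\bar W)^{-m/2}$. Hence, on $(0,\infty)^n\times\{\sum_iy_i=0\}$, the density of $(\mathbf W,Y)$ is proportional to $\bar w^{m/2}\prod_ip(w_i,y_i)$, where $p$ is the density of $(W_1,Y_1^0)$.

Multiply the probability measure by $\bar W^{-m/2}/\E\bar W^{-m/2}$. This factor tends to one in $L^1$, because $m$ is fixed and $\bar W$ is Gamma with shape and rate $na$. Under the new measure and given $Y$, the $W_i$ are independent, and $W_i$ has the law of $W$ given $R=\log\|Y_i\|^2$. So the variables $u(W_i)-g_m(\log\|Y_i\|^2)$ are conditionally independent and centered. Their conditional second and fourth moments are members of $\mathcal A$ evaluated at $\log\|Y_i\|^2$. By \eqref{center}, the averages of these moments converge in probability to $\sigma^2-\cJ_m$ and to a finite constant, respectively. Lyapunov's theorem gives \eqref{indep}. \hfill$\square$

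\medskip\noindent{\bf Proof of Theorem \ref{main}.}
The statistic is affine invariant, and $Q^{(n)}_{\nu_0}=\Delta^{(n)}/\sqrt{\Gamma^{(n)}}+\oP(1)$ by Lemma~\ref{info}. Parts (i) and (ii) follow from Theorem~\ref{lan} and Le Cam's third lemma. Since (ii) holds for every bounded sequence,
$$\underline\pi(\phi^{(n)}_{\nu_0})=\pi(\tau_1\sqrt{\Gamma^{(n)}})+o(1).$$

Whenever \eqref{claim} holds for $\tau=\pm\tau_1$, the likelihood ratio of the equal mixture of these two alternatives converges in law to $e^{-\tau_1^2\Gamma/2}\cosh(\tau_1T)$, with $T\sim N(0,\Gamma)$. This limit has mean one and increases with $|T|$. By the Neyman--Pearson lemma, an $\mathcal F_n$-measurable test of asymptotic level $\alpha$ has average power at most $\pi(\tau_1\sqrt\Gamma)+o(1)$ at the two alternatives. Taking $\mathcal F_n=\sigma(\cN)$ proves (iii).

Now let $k_n\ge1$ be arbitrary, and take $\mathcal F_n=\sigma(X)$ and $T_n=\Delta^{(n)*}(0,I)$. For constant $k$, condition \eqref{indep} was checked in case (a). For $k\to\infty$, it holds with $\beta=0$ and $\Gamma=\cI_\infty$, by \eqref{pyth}. Hence every test of asymptotic level $\alpha$ has guaranteed power at most $\pi(\tau_1\sqrt{\cI_k})+o(1)$.

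The first $k'=\min(k,\lfloor n/2\rfloor)$ coordinates form a Student sample with the same $\nu$. By Lemma~\ref{info}, $\min(\cI_{k'},\cJ_{n-k'-1})=\cI_k+o(1)$, so the test based on them attains the bound. Consequently, $\phi^{(n)}_{\nu_0}$ is maximin among all tests if and only if $\Gamma^{(n)}-\cI_k\to0$. This holds when $m\to\infty$. If instead $m$ is constant along a subsequence, then $\Gamma^{(n)}-\cI_k\to\cJ_m-\cI_\infty<0$ along it. This proves (iv). \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{est}.}
Apply \eqref{logs} with $w^*=w$ and $\zeta=0$. Since $n/r=o(\sqrt n)$, \eqref{logV} gives
$$-\frac1n\sum_i\log w_i=\vartheta(\nu)-\frac2n\sum_i\ell(W_i)+\oP(n^{-1/2}).$$
The function $\vartheta$ is a decreasing bijection of $(0,\infty)$, and $\vartheta'(\nu)=-2\cI_\infty$. The delta method concludes the proof. \hfill$\square$

\end{document}
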